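# Moment stability under one-sided jump conditions: sharp bounds and extremal examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much stability remains for a nonnegative adapted process with drift at most $-A$ outside a bounded set when only its upward jumps are controlled. Let $p>1$, and suppose that the initial value is bounded and the steps out of the set are bounded in $L^p$. If the conditional $p$-th moments of the upward jumps are at most $b^p$ in $L^\theta$, $1\le\theta<\infty$, then the worst time-uniform tail is asymptotic to $(q-1)^{q-2}(b/A)^q(\log x)^{1-q}$, where $q=p\theta$. In particular, no power moment need be bounded. If they are at most $b^p$ almost surely, bounded $r$-th moments are guaranteed exactly for $r<\min\{p-1,A/b\}$. This answers a question of Pemantle and Rosenthal. For almost sure bounds that are nondecreasing in the value of the process, we find the worst tail up to constants and an integral test for tightness. An application to switching systems with nonexpansive modes is included.

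## 1. Introduction

A basic stability requirement for a stochastic system $\{X_n\}$ is that some moment of a nonnegative quantity $V_n=V(X_n)$ stay bounded in time. For homogeneous Markov chains this is usually obtained from a Foster–Lyapunov function [8]. For general adapted processes, a natural starting point is the condition
$$\mathbb E[V_{n+1}-V_n\mid\mathcal F_n]\le -A\quad\text{on }\{X_n\notin\mathcal D\},\tag{1.1}$$
where $V$ is bounded on $\mathcal D$. It must be supplemented by a restriction on the jumps. We ask how weak that restriction can be.

Pemantle and Rosenthal [9] assumed that $\mathbb E[|V_{n+1}-V_n|^p\mid\mathcal F_n]$ is bounded for some $p>2$, and obtained all moments of order $r<p-1$. Unconditional bounds on the jumps were treated in [4], and continuous-time results were proved by Kulik and Pavlyukevich [7]. Ganguly and Chatterjee [3] weakened the jump "metric" to
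$$\Xi_n=\mathbb E\big[\,|V_{n+1}-\mathbb E[V_{n+1}\mid\mathcal F_n]|^p\mid\mathcal F_n\big],$$
which ignores predictable downward moves. They also relaxed the constant bound in two ways. Their Theorem 2.2 allows $\Xi_n\le C(1+V_n^s)$ with $s<p/2-1$. Their Proposition 2.6 asks only that $\Xi_n$ be bounded in $L^\theta$. For $p>4$ the latter gives all moments of order $r<p(1-\frac1{2\theta})-1$, so the range of [9] is recovered as $\theta\to\infty$.

The next weakening is to ignore *all* downward moves and control only $(V_{n+1}-V_n)^+$. This has a cost. Consider a chain that moves from $y$ to $y+w$ with probability $(y-A)/(y+w)$, and otherwise falls to zero. Its drift is $-A$. It reaches height $x$ with probability of order $x^{-1-A/w}$, and then stays at that scale for a time of order $x$. So bounded upward jumps can produce a tail of order $x^{-A/w}$.

With $w=1$ this is Example 3 of [9, Section 3]. Pemantle and Rosenthal suggested that it is extremal. They asked whether their theorem holds for nonnegative processes under the one-sided condition when the drift is large enough. We know of no earlier answer.

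We settle the one-sided problem for constant bounds and for both relaxations in [3]. The table gives the worst behavior of $\sup_n\mathbb P(V_n>x)$ under (1.1), for a bounded initial value and $L^p$-bounded steps from $\mathcal D$. Here $p>1$, and $\Xi_n^+$ is the conditional $p$-th moment of the upward jump outside $\mathcal D$.

| Jump condition | Worst tail |
|---|---|
| $\Xi_n^+\le b^p$ | of order $x^{-\min\{p-1,A/b\}}$ |
| $\Xi_n^+\le v(V_n)^p$, $v>0$ nondecreasing | of order $x^{1-p}+\int_x^\infty\exp\big(-\int_1^y\frac{A\,dz}{zv(z)}\big)\frac{dy}y$; equal to $1$ if the integral diverges |
| $\lVert\Xi_n^+\rVert_\theta\le b^p$, $1\le\theta<\infty$, $q=p\theta$ | asymptotic to $(q-1)^{q-2}(b/A)^q(\log x)^{1-q}$ |

The first line answers the question: the full range $r<p-1$ survives if and only if $A\ge(p-1)b$. The other two lines show that neither extension in [3] survives. Even logarithmic growth of $v$ can destroy tightness. For every finite $\theta$ all power moments can be lost, and what remains is a moment bound for $\log^+V_n$, of every order below $p\theta-1$. For irreducible positive recurrent homogeneous chains on a countable set, the sharp logarithmic order is $p\theta$. Thus time inhomogeneity costs a full moment.

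Our examples combine two devices of [9, Section 3]: the climb just described, and the timing of many excursions so that they accumulate at one instant. We add a climbing speed that varies with height, and a starting rate that uses the whole $L^\theta$ allowance. Related extremal processes for maximal inequalities appear in Dubins and Gilat [2] and Hajek [6]. As in [6], the upper bound with the exact constant is guided by dynamic programming.

Section 2 contains the main results and their proofs. Section 3 applies them to switching systems.

*Notation and terminology:* We write $z^+=\max\{z,0\}$ and $\log^+z=\log(z\vee1)$. The norm of $L^\theta(\mathbb P)$ is $\|\cdot\|_\theta$. The relation $f\sim g$ means $f/g\to1$, and $f\asymp g$ means that $f/g$ lies between two positive constants. The constants $c,C>0$ may change from line to line and depend only on the parameters in the hypotheses.

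## 2. Mathematical framework and main results

Let $\{X_n\}$ be adapted to $\{\mathcal F_n\}$, with values in a measurable space $\mathcal S$. Let $V:\mathcal S\to[0,\infty)$ be measurable, with each $V_n=V(X_n)$ integrable.

### 2.1. Uniform bounds under one-sided jump conditions

**Assumption 2.1.** There are a measurable set $\mathcal D\subset\mathcal S$ and constants $p>1$, $A>0$, $B>0$, $J\ge0$ such that, for all $n\ge 0$:

- (2.1-a) $\mathbb E[V_{n+1}-V_n\mid\mathcal F_n]\le-A$ on $\{X_n\notin\mathcal D\}$;
- (2.1-b) $V_0\le J$, $V\le J$ on $\mathcal D$, and $\mathbb E[V_{n+1}^p\mathbf 1_{\{X_n\in\mathcal D\}}]\le B$.

Put
$$U_n=(V_{n+1}-V_n)^+,\qquad \Xi_n^+=\mathbb E[U_n^p\mid\mathcal F_n]\,\mathbf 1_{\{X_n\notin\mathcal D\}}.$$

A *test chain* is a possibly time-inhomogeneous Markov chain on $[0,\infty)$, started at $0$, that satisfies (2.1-a) with $V(x)=x$ and $\mathcal D=\{0\}$, and has $\mathbb E[X_{n+1}^p\mid X_n=0]\le B$ for all $n$. It satisfies Assumption 2.1 for every $J\geq 0$. The existence statements below hold for all values of the parameters.

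**Theorem 2.2.** *Let $b>0$ and $1\le\theta<\infty$. Set $q=p\theta$ and $K=(q-1)^{q-2}(b/A)^q$, and consider the condition*
$$\|\Xi_n^+\|_\theta\le b^p\quad\text{for all }n.\tag{2.1}$$

*(i) Under Assumption 2.1 and (2.1),*
$$\limsup_{x\to\infty}\,(\log x)^{q-1}\sup_n\mathbb P(V_n>x)\le K.$$
*In particular, $\sup_n\mathbb E(\log^+V_n)^r<\infty$ for $0<r<q-1$.*

*(ii) There is a test chain satisfying (2.1) for which*
$$\sup_n\mathbb P(V_n>x)\sim K(\log x)^{1-q}\qquad\text{and}\qquad\sup_n\mathbb E(\log^+V_n)^{q-1}=\infty.$$

**Theorem 2.3.** *Let $v:[0,\infty)\to(0,\infty)$ be nondecreasing, and consider the condition*
$$\Xi_n^+\le v(V_n)^p\quad\text{a.s. for all }n.\tag{2.2}$$
*For $x,y\ge1$ define*
$$S(y)=\exp\Big(\int_1^y\frac{A\,dz}{zv(z)}\Big),\qquad I(x)=\int_x^\infty\frac{dy}{yS(y)},\qquad T(x)=I(x)+x^{1-p}.$$

*(i) If $I(1)<\infty$, then Assumption 2.1 and (2.2) imply $\sup_n\mathbb P(V_n>x)\le CT(x)$ for $x\ge1$.*

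*(ii) If $I(1)<\infty$, there is a test chain satisfying (2.2) with $\sup_n\mathbb P(V_n>x)\ge cT(x)$ for $x\ge1$. For this chain, $\sup_n\mathbb EV_n^r=\infty$ whenever $r>0$ and $\int_1^\infty x^{r-1}T(x)\,dx=\infty$.*

*(iii) If $I(1)=\infty$, there is a test chain satisfying (2.2) with $\sup_n\mathbb P(V_n>x)=1$ for every $x$.*

**Corollary 2.4.** *Fix $p>1$, $A,b,r>0$ and $J\ge0$. Consider all nonnegative adapted sequences $\{Z_n\}$ with $Z_0\le J$ such that, for all $n$,*
$$\mathbb E[Z_{n+1}-Z_n\mid\mathcal F_n]\le-A\ \text{ on }\{Z_n>J\},\qquad\mathbb E[((Z_{n+1}-Z_n)^+)^p\mid\mathcal F_n]\le b^p.$$
*Every such sequence satisfies $\sup_n\mathbb EZ_n^r<\infty$ if and only if $r<\min\{p-1,A/b\}$.*

**Remark 2.5.** Suppose that $v(y)=b(\log y)^\beta$ for large $y$.

- If $0<\beta<1$, then $T(x)\asymp(\log x)^\beta\exp\big(-\frac{A}{b(1-\beta)}(\log x)^{1-\beta}\big)$ for large $x$.
- If $\beta=1$, tightness is guaranteed exactly when $b<A$. In that case $T(x)\asymp(\log x)^{1-A/b}$ for large $x$.

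The upper bounds rest on Propositions 2.8 and 2.9 below. The test chains are constructed in Section 2.2.

*Proof of Theorems 2.2(i) and 2.3(i).* For Theorem 2.2(i), multiply the bound of Proposition 2.8 by $(\log x)^{q-1}$. Let $x\to\infty$ and then $\varepsilon\to0$. The moment bound follows by integrating the tail.

For Theorem 2.3(i), apply Proposition 2.9 to $\tilde v=\max\{v,A/(p-1)\}$, and let $\tilde I$ be the corresponding integral. If $v\le A/(p-1)$ everywhere, then $\tilde I(x)=x^{1-p}/(p-1)$. Otherwise $\tilde v=v$ for large arguments, so $\tilde I(x)$ is a constant multiple of $I(x)$ for large $x$. ∎

*Proof of Corollary 2.4.* For $v\equiv b$ we have $I(x)=(b/A)x^{-A/b}$. Sufficiency follows from Theorem 2.3(i) with $\mathcal D=[0,J]$ and $B=(J+b)^p$. Necessity follows from Theorem 2.3(ii) with $B=b^p$. ∎

We now compare these results with [3]. Outside $\mathcal D$, the drift condition gives $U_n\le|V_{n+1}-\mathbb E[V_{n+1}\mid\mathcal F_n]|$. Hence $\Xi_n^+\le\Xi_n$, and our jump conditions are weaker than their two-sided counterparts.

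The loss of moments is not caused by the absence of centering. In our test chains, every random step from a positive state has mean exactly $-A$, and its upward size is bounded away from zero. The chains therefore satisfy (2.1) or (2.2), up to a constant factor, for the positive part of the *centered* increment as well. Suppose, then, that the absolute value in $\Xi_n$ is replaced by a positive part. The hypotheses of [3, Theorem 2.2] no longer imply tightness for any $s>0$. Those of [3, Proposition 2.6] no longer bound any power moment for any $\theta<\infty$.

The following observation takes the place of a bound on the downward jumps.

**Lemma 2.6.** *Let $h:[0,\infty)\to[0,\infty)$ be nondecreasing. Put $f(y)=yh(y)$ and $\Gamma_h(y,u)=(y+u)(h(y+u)-h(y))$. Under (2.1-a), on $\{X_n\notin\mathcal D\}$,*
$$\mathbb E[f(V_{n+1})\mid\mathcal F_n]\le f(V_n)-Ah(V_n)+\mathbb E[\Gamma_h(V_n,U_n)\mid\mathcal F_n].$$

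*Proof.* For $y,z\ge0$ we have $f(z)-f(y)=(z-y)h(y)+z(h(z)-h(y))$. The last term is nonpositive if $z\le y$, and equals $\Gamma_h(y,z-y)$ otherwise. Take $y=V_n$ and $z=V_{n+1}$, and condition on $\mathcal F_n$. ∎

We first apply this to a truncated power of the logarithm. The use of Young's inequality resembles that in Garsia's convex function inequality [5]. For $\varepsilon\in(0,1)$ put
$$\lambda_\varepsilon=\Big(\frac{q-1}{A(1-\varepsilon)^q}\Big)^{q-1}(1+\varepsilon)^qb^q+(A+1)\varepsilon.$$
Note that $\lambda_\varepsilon\to A(q-1)K$ as $\varepsilon\to0$.

**Lemma 2.7.** *Suppose that Assumption 2.1 and (2.1) hold, and let $\varepsilon\in(0,1)$. There are a constant $M\ge J\vee1$, depending only on $\varepsilon$ and the parameters, and random variables $R_n\ge0$ with $\mathbb ER_n\le\lambda_\varepsilon$, with the following property. For $L\in(M,\infty]$ put*
$$g(y)=(\log^+(y/M))^q,\qquad g_L(y)=g(y\wedge L),\qquad A_L(y)=\begin{cases}\varepsilon A,&y<L,\\ A,&y\ge L.\end{cases}$$
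*Then*
$$\mathbb E[V_{n+1}g_L(V_{n+1})\mid\mathcal F_n]\le\big(V_n-A_L(V_n)\big)g_L(V_n)+R_n.\tag{2.3}$$

*Proof.* With $C_0=\sup_{z\ge1}z^{1-p}(\log z)^q<\infty$, we have
$$zg(z)\le C_0M^{1-p}z^p,\qquad z\ge0.\tag{2.4}$$
Let $\beta_n=(\Xi_n^+)^{1/p}$ and $a_0=A(1-\varepsilon)^q$, and define
$$R_n=\Big(\frac{q-1}{a_0}\Big)^{q-1}(1+\varepsilon)^q\beta_n^q+A\varepsilon+C_0M^{1-p}\Big((1+\varepsilon^{-1})^p\,\Xi_n^++\mathbb E[V_{n+1}^p\mid\mathcal F_n]\mathbf 1_{\{X_n\in\mathcal D\}}\Big).$$
By (2.1), $\mathbb E\beta_n^q\le b^q$ and $\mathbb E\,\Xi_n^+\le b^p$. Choose $M\ge J\vee 1$ with $C_0M^{1-p}((1+\varepsilon^{-1})^pb^p+B)\le\varepsilon$. Then $\mathbb ER_n\le\lambda_\varepsilon$.

On $\{X_n\in\mathcal D\}$ we have $g_L(V_n)=0$, and (2.3) follows from (2.4). On $\{X_n\notin\mathcal D,\ V_n\ge L\}$ it follows from Lemma 2.6, because $\Gamma_{g_L}(V_n,\cdot)=0$.

It remains to consider $X_n\notin\mathcal D$ and $y=V_n<L$. Here $y\ge A>0$ by (2.1-a). Put $\ell=\log^+(y/M)$, so that $g_L(y)=\ell^q$. We bound $\Gamma_g(y,u)$ in two cases.

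- If $u\le\varepsilon y$, use the mean value theorem and $\log^+((y+u)/M)\le\ell+u/y\le\ell+\varepsilon$.
- If $u>\varepsilon y$, use (2.4) with $z=y+u\le(1+\varepsilon^{-1})u$.

Together these give
$$\Gamma_{g_L}(y,u)\le\Gamma_g(y,u)\le q(1+\varepsilon)u(\ell+\varepsilon)^{q-1}+C_0M^{1-p}(1+\varepsilon^{-1})^pu^p.$$
Now $\mathbb E[U_n\mid\mathcal F_n]\le\beta_n$, and Young's inequality gives
$$q(1+\varepsilon)\beta_n(\ell+\varepsilon)^{q-1}\le a_0(\ell+\varepsilon)^q+\Big(\frac{q-1}{a_0}\Big)^{q-1}(1+\varepsilon)^q\beta_n^q.$$
By convexity, $(\ell+\varepsilon)^q\le(1-\varepsilon)^{1-q}\ell^q+\varepsilon$. Hence
$$\mathbb E[\Gamma_{g_L}(y,U_n)\mid\mathcal F_n]\le(1-\varepsilon)A\ell^q+R_n,$$
and Lemma 2.6 gives (2.3). ∎

**Proposition 2.8.** *In the setting of Lemma 2.7, let $x$ be so large that $\varepsilon x>M$ and $(1-\varepsilon)\big(1+q/\log(\varepsilon x/M)\big)\le1$. Then*
$$\sup_N\mathbb P(V_N>x)\le\lambda_\varepsilon\Big(\frac1{xg(\varepsilon x)}+\frac{(\log(\varepsilon x/M))^{1-q}}{(1-\varepsilon)A(q-1)}\Big).$$

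*Proof.* We use a Lyapunov function that depends on the number $t$ of steps remaining. Set
$$x_t=x+(1-\varepsilon)At,\qquad L_t=\varepsilon x_t,\qquad d(z)=zg(\varepsilon z),\qquad W_t(y)=\min\Big\{1,\frac{yg_{L_t}(y)}{d(x_t)}\Big\}.$$
Then $W_t(y)=1$ exactly when $y\ge x_t$. We claim that
$$\mathbb E[W_t(V_{n+1})\mid\mathcal F_n]\le W_{t+1}(V_n)+R_n/d(x_t).\tag{2.5}$$

This is trivial if $V_n\ge x_{t+1}$, so let $y=V_n<x_{t+1}$. Whether or not $y<L_t$, we have $A_{L_t}(y)\ge Ay/x_{t+1}$. For $z\ge x$,
$$d'(z)=g(\varepsilon z)\Big(1+\frac q{\log(\varepsilon z/M)}\Big)\le\frac{g(\varepsilon z)}{1-\varepsilon}.$$
Thus $d(x_{t+1})-d(x_t)\le Ag(\varepsilon x_{t+1})=A\,d(x_{t+1})/x_{t+1}$. Consequently
$$y-A_{L_t}(y)\le y\Big(1-\frac A{x_{t+1}}\Big)\le y\,\frac{d(x_t)}{d(x_{t+1})}.$$
Divide (2.3), with $L=L_t$, by $d(x_t)$. Since $g_{L_t}\le g_{L_{t+1}}$, we obtain (2.5).

Finally, $W_N(V_0)=0$ because $V_0\le M$. Iterating (2.5) gives
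$$\mathbb P(V_N>x)\le\mathbb EW_0(V_N)\le\sum_{t\ge0}\frac{\lambda_\varepsilon}{d(x_t)}\le\lambda_\varepsilon\Big(\frac1{d(x)}+\frac1{(1-\varepsilon)A}\int_x^\infty\frac{dz}{d(z)}\Big).$$
Evaluating the integral completes the proof. ∎

For almost sure bounds we use the last-exit decomposition of [9], together with a supermartingale estimate for passage times in the spirit of [1].

**Proposition 2.9.** *Suppose that Assumption 2.1 and (2.2) hold, with $v\ge A/(p-1)$ and $I(1)<\infty$. Then $\sup_N\mathbb P(V_N>x)\le CI(x)$ for $x\ge1$.*

*Proof. Step 1: growth of $v$.* The function $\rho=A/v$ is nonincreasing and at most $p-1$. For $z\ge y\ge1$ we have $S(z)\le S(y)(z/y)^{\rho(y)}$, and so
$$I(y)\ge\frac1{\rho(y)S(y)}\ge\frac1{(p-1)S(y)}.\tag{2.6}$$
In particular, $v(y)\le AI(1)S(y)$. If $v$ is unbounded, then $\rho(y)\to0$ and $S(y)=y^{o(1)}$. So, whether or not $v$ is bounded, $v(y)\le\sqrt y$ for large $y$.

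*Step 2: a supermartingale.* Let $m=p\wedge2$ and $\delta=(m-1)/4$, and define
$$h(y)=\exp\Big(\int_1^{y\vee1}\rho(z)(1-z^{-\delta})\frac{dz}z\Big),\qquad f(y)=yh(y).$$
Then $h$ is nondecreasing, $h\asymp S$ on $[1,\infty)$, $f(y)\le1+y^p$, and
$$f(z)\le(z/y)^pf(y),\qquad z\ge y>0.\tag{2.7}$$

For $\tau\ge0$, the quotient $((1+\tau)^\gamma-1)/\gamma$ is nondecreasing in $\gamma>0$. Hence, for $0<\gamma\le p-1$,
$$(1+\tau)\big((1+\tau)^\gamma-1\big)\le\frac\gamma{p-1}\big((1+\tau)^p-1-\tau\big)\le\gamma\big(\tau+C(\tau^m+\tau^p)\big).$$
Let $y\ge1$ and $\tau=u/y$. We have $h(y+u)\le h(y)(1+\tau)^\gamma$, with $\gamma=\rho(y)(1-(2y)^{-\delta})$ if $\tau\le1$, and with $\gamma=\rho(y)$ if $\tau>1$. In the second case $\tau\le\tau^p$. Therefore
$$\Gamma_h(y,u)\le h(y)\rho(y)\Big((1-(2y)^{-\delta})u+C(u^my^{1-m}+u^py^{1-p})\Big).$$
By (2.2), Jensen's inequality and Step 1, when $y=V_n$ is large,
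$$\mathbb E[\Gamma_h(y,U_n)\mid\mathcal F_n]\le Ah(y)\big(1-(2y)^{-\delta}+Cy^{-2\delta}\big)\le Ah(y).$$
Lemma 2.6 now gives a constant $M\ge J\vee1$ such that
$$\mathbb E[f(V_{n+1})\mid\mathcal F_n]\le f(V_n)\quad\text{on }\{V_n>M\}.\tag{2.8}$$

*Step 3: excursions.* For $k\ge0$ and $t\ge1$, let
$$E_{k,t}=\{V_k\le M,\ V_{k+1}>M,\dots,V_{k+t}>M\}.$$
By (2.1-b) and (2.2), $\mathbb E[f(V_{k+1})\mathbf 1_{\{V_k\le M\}}]\le C_1:=1+B+(M+v(M))^p$. Then (2.8) gives $\mathbb E[f(V_{k+t})\mathbf 1_{E_{k,t}}]\le C_1$, so
$$\mathbb P(E_{k,t},\,V_{k+t}>z)\le C_1/f(z),\qquad z>0.\tag{2.9}$$

By (2.1-a), $\mathbb E[V_{k+j+1}\mathbf 1_{E_{k,j+1}}\mid\mathcal F_{k+j}]\le(V_{k+j}-A)\mathbf 1_{E_{k,j}}$. Conditioning on $\mathcal F_{k+t}$ and summing over $t\le j<2t$ yields
$$At\,\mathbb P(E_{k,2t}\mid\mathcal F_{k+t})\le V_{k+t}\mathbf 1_{E_{k,t}}.$$
Let $\eta=\min\{1,2^{-p-1}A\}$, and split according to whether $V_{k+t}>\eta t$. We get
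$$\mathbb P(E_{k,2t})\le\frac{C_1}{f(\eta t)}+\frac\eta A\,\mathbb P(E_{k,t}).$$
By (2.7), this implies
$$f(2t)\,\mathbb P(E_{k,2t})\le C_1(2/\eta)^p+\tfrac12f(t)\,\mathbb P(E_{k,t}).$$
Hence $\mathbb P(E_{k,t})\le C/f(t)$ when $t$ is a power of two. By monotonicity and (2.7), the same holds for all $t$.

Combine this with (2.9), and decompose according to the last visit to $[0,M]$. For $x>M$,
$$\mathbb P(V_N>x)=\sum_{t=1}^N\mathbb P(E_{N-t,t},\,V_N>x)\le\sum_{t\ge1}\frac C{f(t\vee x)}\le C\Big(\frac1{S(x)}+I(x)\Big).$$
Now apply (2.6). The range $1\le x\le M$ is covered by increasing $C$. ∎

### 2.2. Construction of extremal processes

Fix $y_0\ge\max\{2A,3\}$ and a nondecreasing function $w:[y_0,\infty)\to(0,\infty)$ with $w(y)\le\sqrt y$. Define a *ladder* by
$$w_i=w(y_i),\qquad y_{i+1}=y_i+w_i.$$
A *climbing step* from $y_i$ leads to $y_{i+1}$ with probability $(y_i-A)/y_{i+1}$, and to $0$ otherwise. Its mean increment is $-A$. The probability of climbing from $y_0$ to $y_i$ is
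$$s_i=\prod_{j<i}\frac{y_j-A}{y_{j+1}}=\frac{y_0}{y_i}\prod_{j<i}\Big(1-\frac A{y_j}\Big).$$
For $z\ge y_0$ put
$$i(z)=\min\{i:y_i>z\},\qquad\sigma(z)=s_{i(z)},\qquad S_w(z)=\exp\Big(\int_{y_0}^z\frac{A\,dy}{yw(y)}\Big).$$

**Lemma 2.10.** *We have $\sum_is_i\le y_0/A$. Moreover, there is $\kappa\in(0,\infty)$ such that, as $i,z\to\infty$,*
$$s_i\sim\frac\kappa{y_iS_w(y_i)},\qquad\sigma(z)\sim\frac\kappa{zS_w(z)}.$$

*Proof.* The first claim follows by summing $As_i=y_is_i-y_{i+1}s_{i+1}$. Next,
$$\log\frac{y_is_iS_w(y_i)}{y_0}=\sum_{j<i}\Big(\log\Big(1-\frac A{y_j}\Big)+\frac A{y_j}\Big)-A\sum_{j<i}e_j,\qquad e_j=\frac1{y_j}-\int_{y_j}^{y_{j+1}}\frac{dy}{yw(y)}.$$
The first series converges because $y_j\ge y_0+jw_0$. Since $y_{j+1}\ge w_j$,
$$0\le e_j\le\frac1{y_j}-\frac{w_j}{y_{j+1}w_{j+1}}\le\Big(\frac1{y_j}-\frac1{y_{j+1}}\Big)+\Big(\frac1{w_j}-\frac1{w_{j+1}}\Big).$$
So the second series converges too, which proves the claim for $s_i$. The claim for $\sigma$ follows from $z<y_{i(z)}\le z+\sqrt z$ and $1\le S_w(y_{i(z)})/S_w(z)\le(1+z^{-1/2})^{A/w_0}$. ∎

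Fix $a>A$ and a nonincreasing sequence $\alpha_t\in(0,A/y_0]$, $t\ge0$. Put $c_t=y_0+at$. The *block of length $N$* is the Markov chain $Z_0,\dots,Z_N$, with $Z_0=0$, that moves as follows at time $N-t$, for $1\le t\le N$.

1. From $0$, it moves to $y_0$ with probability $\alpha_{t-1}$, and otherwise stays at $0$.
2. From a rung $y_i\le c_t$, it makes a climbing step.
3. From a point $z>c_t$, it moves to $z-A$.

Because $a>A$, once rule 3 applies it applies until the end. Thus the rules cover every reachable state, and
$$Z_{N-t}>c_t\quad\Longrightarrow\quad Z_N>(a-A)t.\tag{2.10}$$
A rung $y_i\le c_t$ can be occupied at time $N-t$ only after an uninterrupted climb from $y_0$. Hence
$$\mathbb P(Z_{N-t}=y_i)\le\alpha_{t+i}s_i\le\alpha_ts_i\qquad\text{if }y_i\le c_t.\tag{2.11}$$

**Proposition 2.11.** *Let $\gamma=w_0/(a+w_0)$ and $H=\gamma^{-1}(1+1/(a-A))$. For $x\ge1$ put $\Sigma(x)=\sum_{t\ge Hx}\alpha_t\sigma(c_t)$. The final values of the blocks satisfy*
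$$\liminf_{N\to\infty}\mathbb P(Z_N>x)\ge\Big(1-\frac{\alpha_0y_0}A\Big)\frac{\Sigma(x)}{1+\Sigma(x)},$$
*where the last fraction is read as $1$ if $\Sigma(x)=\infty$.*

*Proof.* Write $P=\mathbb P(Z_N>x)$, and let $Hx\le t<N$. The choice of $H$ gives $(a-A)(\gamma t-1)\ge x$. By (2.10), (2.11) and Lemma 2.10,
$$\mathbb P(Z_{N-t-1}=0)\ge1-\alpha_0y_0/A-P.$$

Let $j$ be the first index with $y_j>c_{t-j}$. Since $y_i\ge y_0+iw_0$, we have $j\le\lfloor(1-\gamma)t\rfloor+1\le t$. Thus $t-j\ge\gamma t-1$. Also $j\le i(c_t)$, so $s_j\ge\sigma(c_t)$.

Let $\Lambda_t$ be the event that $Z_{N-t-1}=0$, $Z_{N-t}=y_0$, and the next $j$ climbing steps all succeed. On $\Lambda_t$ we have $Z_N>x$ by (2.10), and the last visit to $0$ occurs at time $N-t-1$. These events are therefore disjoint, and
$$P\ge\sum_{Hx\le t<N}\mathbb P(\Lambda_t)\ge\Big(1-\frac{\alpha_0y_0}A-P\Big)\sum_{Hx\le t<N}\alpha_t\sigma(c_t).$$
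Solve for $P$ and let $N\to\infty$. ∎

Countably many blocks can be *concatenated*: run them in succession, with a deterministic step to $0$ after each. All positive states are at least $A$, so these extra steps respect (2.1-a), and they have no upward part. If $\alpha_0y_0^p\le B$ in every block, the result is a test chain.

*Proof of Theorem 2.2(ii).* Take
$$w(y)=\nu\log y,\qquad\nu=A/(q-1),$$
with $y_0$ so large that $w(y)\le\sqrt y$ for $y\ge y_0$. This is the speed at which Young's inequality in Lemma 2.7 is asymptotically an equality. We have $S_w(y)=(\log y/\log y_0)^{q-1}$. By Lemma 2.10, for some $\kappa'>0$,
$$s_i\sim\frac{\kappa'}{y_i(\log y_i)^{q-1}},\qquad\sigma(z)\sim\frac{\kappa'}{z(\log z)^{q-1}}.$$
It follows that $s_iw_i^q\sim\kappa'\nu^{q-1}w_i/y_i\sim\kappa'\nu^{q-1}\log(y_{i+1}/y_i)$. Summing gives
$$Q(z):=\sum_{y_i\le z}s_iw_i^q\sim\kappa'\nu^{q-1}\log z.$$

For $\varepsilon\in(0,1)$ choose
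$$a=(1+\varepsilon)A,\qquad\alpha_t=\min\Big\{\frac{\varepsilon A}{y_0},\ \frac B{y_0^p},\ \frac{b^q}{Q(c_t)}\Big\}.$$
We have $\Xi_n^+\le w_i^p$ at a climbing step from $y_i$, and $\Xi_n^+=0$ at all other steps. So (2.11) gives $\mathbb E(\Xi_{N-t}^+)^\theta\le\alpha_tQ(c_t)\le b^q$, which is (2.1).

As $t\to\infty$, $\alpha_t\sigma(c_t)\sim b^q\nu^{1-q}c_t^{-1}(\log c_t)^{-q}$. Therefore
$$\Sigma(x)\sim\frac{b^q\nu^{1-q}}{a(q-1)}(\log x)^{1-q}=\frac K{1+\varepsilon}(\log x)^{1-q}.$$
By Proposition 2.11,
$$\liminf_{x\to\infty}\,(\log x)^{q-1}\liminf_{N\to\infty}\mathbb P(Z_N>x)\ge\frac{1-\varepsilon}{1+\varepsilon}\,K.\tag{2.12}$$

Concatenate the blocks for all $N\ge1$ and all $\varepsilon\in\{1/2,1/3,\dots\}$. The tail asymptotics follow from (2.12) and part (i). For $\varepsilon=1/2$, Fatou's lemma and (2.12) give
$$\liminf_{N\to\infty}\mathbb E(\log^+Z_N)^{q-1}\ge(q-1)\int_1^\infty\frac{(\log x)^{q-2}}x\liminf_{N\to\infty}\mathbb P(Z_N>x)\,dx=\infty.\qquad∎$$

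*Proof of Theorem 2.3(ii) and (iii).* Take $w(y)=\min\{v(y),\sqrt y\}$, $a=2A$, and a constant sequence $\alpha_t=\alpha\le\min\{A/(2y_0),By_0^{-p}\}$. The blocks satisfy (2.2). Since $1/v\le1/w\le1/v+y^{-1/2}$, we have $S_w\asymp S$. Hence $\sigma(z)\asymp1/(zS(z))$ by Lemma 2.10.

If $I(1)=\infty$, then $\Sigma(x)=\infty$ for all $x\geq 1$. Proposition 2.11 gives $\liminf_N\mathbb P(Z_N>x)\ge1-\alpha y_0/A$. Concatenating over all $N$ and a sequence $\alpha\downarrow0$ proves (iii).

If $I(1)<\infty$, fix $\alpha$. Since $S(2y)\le2^{A/v(0)}S(y)$, comparison of the sum with an integral gives $\Sigma(x)\asymp I(x)$. Thus
$$\liminf_N\mathbb P(Z_N>x)\ge cI(x),\qquad x\ge1.\tag{2.13}$$

For the term $x^{1-p}$ we use a second family of blocks $Z'_0=0,\dots,Z'_N$. It is Example 2 of [9], written for general $p$. At time $N-t$, the chain jumps from $0$ to $2At$ with probability $\alpha't^{-p}$, and otherwise stays at $0$. From a positive state it decreases by $A$. Choose $\alpha'>0$ with $\alpha'\sum_{t\ge1}t^{-p}\le1/2$ and $\alpha'(2A)^p\le B$.

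Here $\Xi_n^+=0$, and at every time the chain is at $0$ with probability at least $1/2$. A jump from $0$ at time $N-t$ gives $Z_N'=A(t+1)$. Hence
$$\liminf_N\mathbb P(Z_N'>x)\ge\frac{\alpha'}2\sum_{t\ge x/A}t^{-p}\ge cx^{1-p},\qquad x\ge1.\tag{2.14}$$

Concatenating both families gives the tail bound in (ii). If $\int_1^\infty x^{r-1}T(x)\,dx=\infty$, then Fatou's lemma, applied to (2.13) or to (2.14), shows that the $r$-th moments are unbounded. ∎

### 2.3. Time averages and homogeneous Markov chains

The blocks gather mass from many scales at a single instant. Averaging in time removes this effect and gains exactly one logarithmic moment.

**Theorem 2.12.** *Let $1\le\theta<\infty$ and $q=p\theta$.*

*(i) Under Assumption 2.1 and (2.1), $\sup_{N\ge1}N^{-1}\sum_{n<N}\mathbb E(\log^+V_n)^q<\infty$.*

*(ii) Suppose in addition that $\{X_n\}$ is a homogeneous, irreducible, positive recurrent Markov chain on a countable set, started at a fixed state $x_0$. Then $\sup_n\mathbb E(\log^+V_n)^q<\infty$.*

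*(iii) There is an aperiodic test chain satisfying the hypotheses of (ii) for which $\mathbb E(\log^+V_n)^r\to\infty$ for every $r>q$.*

*Proof.* (i) Use Lemma 2.7 with $\varepsilon=1/2$ and $L=\infty$. By induction, each $\mathbb E[V_ng(V_n)]$ is finite. Summing (2.3) gives $\frac A2\sum_{n<N}\mathbb Eg(V_n)\le N\lambda_{1/2}$.

(ii) The time averages of $\mathbb P(X_n=x)$ converge to the invariant probability $\pi(x)$. By (i) and Fatou's lemma, $\sum_x\pi(x)(\log^+V(x))^q<\infty$. Invariance gives $\mathbb P(X_n=x)\le\pi(x)/\pi(x_0)$ for all $n$, and the claim follows.

(iii) For large $y_0$, define a ladder by
$$\frac A{w(y)}=\frac q{\log y}+\frac2{\log y\,\log\log y}.$$
Then $w(y)\asymp\log y$, and $S_w(y)$ is a constant multiple of $(\log y)^q(\log\log y)^2$. By Lemma 2.10,
$$s_i(\log y_i)^r\asymp\frac{(\log y_i)^{r-q-1}}{(\log\log y_i)^2}\,\log\frac{y_{i+1}}{y_i}.$$
So $\sum_is_i(\log y_i)^r$ converges exactly when $r\le q$.

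Let the chain make a climbing step from every rung. From $0$, let it move to $y_0$ with probability $\alpha\in(0,1)$ and otherwise stay. It is irreducible and aperiodic. Since $\sum_is_i<\infty$, it is positive recurrent, with $\pi(y_i)=\pi(0)\alpha s_i$.

Started at $0$, it satisfies $\mathbb P(X_n=y_i)\le\alpha s_i$. Thus $\mathbb E(\Xi_n^+)^\theta\le\alpha\sum_is_iw_i^q$, and this series converges. For small $\alpha$ we therefore have a test chain satisfying (2.1). Convergence to $\pi$ and Fatou's lemma complete the proof. ∎

## 3. Applications

### 3.1. Switching systems with nonexpansive modes

One-sided conditions arise when the switching mechanism can reset the state. Consider the adapted system
$$X_{n+1}=L_n(X_n,Y_{n+1})+G_n(X_n,Y_{n+1},\xi_{n+1}),\qquad X_0=x_0,\tag{3.1}$$
in a separable Banach space. Here $Y_n$ is the mode, $\xi_n$ is the noise, and the maps are measurable.

Proposition 3.2 of [3] requires the deviation of $L_n$ from its conditional mean to grow with an exponent below $1/2$. A random reset makes this deviation linear in the state. The next result allows resets, and shows that they impose a limit on the moments even when the disturbance is bounded.

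**Proposition 3.1.** *Let $p>1$ and $0<b<\mu$. Suppose that for some $J\ge0$ and all $n$:*

- *(S-1) $\|L_n(x,y)\|\le\|x\|$ for all $x,y$;*
- *(S-2) $\mathbb E[\|L_n(X_n,Y_{n+1})\|\mid\mathcal F_n]\le\|X_n\|-\mu$ on $\{\|X_n\|>J\}$;*
- *(S-3) $\mathbb E[\|G_n(X_n,Y_{n+1},\xi_{n+1})\|^p\mid\mathcal F_n]\le b^p$.*

*Put $r_*=\min\{p,\mu/b\}-1$. Then $\sup_n\mathbb P(\|X_n\|>x)=O(x^{-r_*})$, and so $\sup_n\mathbb E\|X_n\|^r<\infty$ for $0<r<r_*$. For every such $p,b,\mu$, there is a scalar system satisfying (S-1)–(S-3) with $\sup_n\mathbb E|X_n|^{r_*}=\infty$.*

*Proof.* Take $V(x)=\|x\|$ and $\mathcal D=\{\|x\|\le J\vee\|x_0\|\}$. By (S-1), $U_n\le\|G_n(X_n,Y_{n+1},\xi_{n+1})\|$. By (S-2) and (S-3), Assumption 2.1 holds with $A=\mu-b$, and (2.2) holds with $v\equiv b$. Theorem 2.3(i) gives the upper bound.

For sharpness when $\mu/b\le p$, let $X_0=b$ and
$$X_{n+1}=Y_{n+1}X_n+b,\qquad Y_{n+1}\in\{0,1\},\qquad\mathbb P(Y_{n+1}=0\mid\mathcal F_n)=\min\{1/2,\mu/X_n\}.$$
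The hypotheses hold with $J=2\mu$. The chain is irreducible and aperiodic on $\{b,2b,\dots\}$. It has an invariant probability with
$$\pi(ib)=\pi(b)\prod_{1\le j<i}\Big(1-\min\Big\{\frac12,\frac\mu{jb}\Big\}\Big)\asymp i^{-\mu/b}.$$
Hence $\mathbb EX_n^{\mu/b-1}\to\infty$.

When $\mu/b>p$, concatenate the blocks in (2.14), with $A=\mu$ and $B=b^p$. The resulting chain has the form (3.1). Within a block $L_n(x,y)=(x-\mu)^+$, between blocks $L_n=0$, and $G_n$ supplies the jumps from $0$. Its moments of order $p-1$ are unbounded by (2.14) and Fatou's lemma. ∎
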